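# ONE GRADIENT, IN THE WRONG DIRECTION: CLIPPING CAN REVERSE MOMENTUM-GUIDED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PPO+mSAM evaluates the clipped PPO gradient after moving the policy parameters a distance $\rho$ along the normalized momentum. Its existing stationarity guarantee assumes unbiased gradients and leaves a floor of $L^2\rho^2$ on $L$-smooth objectives. We determine what clipping adds to this floor, for the version with a constant radius and one update per fresh batch. Let $\delta$ be the clipping range, and let $F$ and $G^2$ bound the Fisher information and the second moment of one sample gradient. The additional error is of order $G^2\min\{1,F\rho^2/\delta^2\}$, and this order is optimal. One problem with a concave objective attains it for every momentum coefficient, every batch size, and every nonincreasing step-size schedule with divergent sum. On that problem the return tends to $-\infty$ almost surely. We also study two-armed softmax bandits. If $\sqrt2\rho>\log\frac{1+\delta}{1-\delta}$, then for each positive momentum coefficient and each batch size there is a bandit on which the method, with small steps, converges almost surely to the worse arm from every initial policy. This radius threshold is sharp.

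## 1 INTRODUCTION

Sharpness-aware minimization (SAM, Foret et al., 2021) trains a model with gradients taken at perturbed parameters. Momentum-SAM (Becker et al., 2025) reads the perturbation from the momentum buffer and so needs only one gradient per update. Anonymous (2026) combine this rule with proximal policy optimization (PPO, Schulman et al., 2017) and report robustness gains, including under noisy training rewards.

Their stationarity bound for the resulting method, PPO+mSAM, has an optimization term, a sampling term, and a perturbation term $L^2\rho^2$. They also give a conditional global convergence theorem for softmax policies. Both results assume unbiased or exact gradients, and the authors list the treatment of clipped objectives as future work.

Clipping matters here for two reasons. 1) In ordinary PPO, the probability ratios approach one as the step size shrinks. Under mSAM, the query stays at distance $\rho$ from the sampling policy, so clipping can remain active at any step size. 2) The momentum determines which samples are clipped, and the remaining samples determine the next momentum. Since clipping removes samples that favor the perturbation, it resembles friction, and one might expect it only to slow learning down. We therefore ask: *How much of the guarantee survives clipping, and can tuning recover the rest?*

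We show that this friction can reverse the direction of learning, and that neither larger batches nor heavier momentum prevent this in the worst case. All our results concern a constant radius and one heavy-ball update per fresh batch, as in Algorithm 2 of Anonymous (2026). Step sizes are nonincreasing with divergent sum.

**Contributions.**

- Under bounds on the gradient second moment and the Fisher information, we extend the stationarity guarantee to the clipped update. It gains a term that does not decrease with the batch size (Theorem 1).
- We prove a matching lower bound for this term. A single problem defeats all momentum coefficients, batch sizes, and step-size schedules (Theorem 2). The reversal also occurs for Gaussian policies with small radii and large reward noise (Proposition 1).
- For two-armed softmax bandits, we find the sharp radius above which the method can converge to the worse arm from every initial policy, for all small steps. This bandit depends on the radius, the momentum coefficient, and the batch size (Theorem 3).

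### 1.1 Related Work

Constant-radius SAM is known to have error floors (Si & Yun, 2023), and Adly & Le (2026) attain such a floor exactly on a quadratic. These floors come from curvature. Our lower bound stays the same as $L\to0$.

Jin et al. (2024) and Döring et al. (2026) prove stationarity guarantees for PPO. For a symmetric form of clipping, the latter bound the surrogate bias linearly in the distance from the sampling parameters. Theorem 1 combines an estimate of this type with the usual analysis of biased gradient methods (Ajalloeian & Stich, 2020). Our main contribution is the converse. It does not follow from examples with a freely chosen bias, because here the algorithm's own momentum switches the bias on and off.

Closest in mechanism, Shao et al. (2025) and Park et al. (2025) observe that clipping produces systematic updates from purely random rewards. Park et al. compute the first-order effect on entropy. We use this observation and analyze the full feedback loop with the momentum over infinite time.

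Other failures of policy gradients have different causes. Hsu et al. (2020) demonstrate suboptimal convergence of ordinary PPO experimentally, and Nota & Thomas (2020) obtain a pessimal policy by omitting a discount factor. In our examples, the gradient estimate is exactly unbiased before it is clipped.

## 2 PRELIMINARIES

This section fixes 1) the sampling model, 2) the update, and 3) the assumptions. We maximize the return $V(\theta)$ and write $x_+=\max\{x,0\}$.

**Clipped Policy Gradients.** A sample collected under $\pi_\theta$ consists of a state $s$, an action $a\sim\pi_\theta(\cdot\mid s)$, and an advantage estimate $\hat A$. Its ratio and unclipped gradient at a query $z$ are

$$r=\frac{\pi_z(a\mid s)}{\pi_\theta(a\mid s)},\qquad X(\theta,z)=\hat A\,\nabla_z r .$$

Fix $\delta\in(0,1)$. The PPO objective *deletes* the sample, replacing $X$ by zero, if

$$\hat A>0\text{ and }r>1+\delta,\qquad\text{or}\qquad \hat A<0\text{ and }r<1-\delta .$$

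Our examples are one-step problems with an exact critic: $\hat A$ is the observed reward minus its mean under $\pi_\theta(\cdot\mid s)$. In them, $\mathbb E X(\theta,z)=\nabla V(z)$.

**PPO+mSAM.** Let $\rho>0$, $\beta\in[0,1)$, and $v_0=0$. The update is

$$z_t=\theta_t+\rho\frac{v_t}{\|v_t\|},\qquad v_{t+1}=\beta v_t+g_t,\qquad \theta_{t+1}=\theta_t+\eta_tv_{t+1},\tag{1}$$

with $z_t=\theta_t$ when $v_t=0$. Here $g_t$ averages the clipped gradients at $z_t$ of $B$ independent samples from $\pi_{\theta_t}$.

A schedule $(\eta_t)$ is *admissible* if it is deterministic, positive, nonincreasing, and has infinite sum. We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before batch $t$, and set

$$m_t=\mathbb E_tg_t,\qquad \zeta_t=g_t-m_t,\qquad \tau=1/(1-\beta).$$

**Assumption 1.** *$V$ is $L$-smooth and bounded above. Whenever $\|z-\theta\|\le\rho$,*

$$\|\mathbb EX(\theta,z)-\nabla V(\theta)\|\le L\rho,\qquad \mathbb E\|X(\theta,z)\|^2\le G^2 .$$

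**Assumption 2.** *The log-density $\log\pi_\theta(a\mid s)$ is locally Lipschitz in $\theta$ and, at each $\theta$, differentiable for almost every $a$. The score $\psi=\nabla\log\pi_\theta(a\mid s)$ satisfies $\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}[\psi\psi^\top]\preceq FI$ for all $s$ and $\theta$.*

Our bounds are expressed through

$$\Gamma=G\min\{1,\sqrt F\rho/\delta\}.$$

## 3 CONSTRUCTIONS

We describe two ways in which deletion reverses learning. The first uses a skewed policy, and the second uses skewed rewards.

### 3.1 One-Sided Clipping

The clipping interval is asymmetric on the logarithmic scale:

$$\delta/2<\log(1+\delta)<\delta<-\log(1-\delta).\tag{2}$$

Thus a log-ratio of $\delta$ can trigger deletion, while a log-ratio of $-\delta$ cannot. We use this to make clipping act for only one sign of the momentum.

Given $L,F,G,\rho,\delta$, set

$$q=\min\Big\{\frac12,\frac{\sqrt F\rho}{\delta}\Big\},\quad k=\frac{q\delta}{\rho},\quad \sigma=\frac G{2k},\quad b=\frac{Gq}{60},\quad \kappa=\lambda b,$$

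where $\lambda\in(0,1)$ is an absolute constant chosen in the proof. Define the densities

$$f(u)=\frac k2e^{-k|u|},\qquad \tilde f(u)=\frac{qk}{1+q^2}\begin{cases}e^{-ku/q},&u\ge0,\\ e^{qku},&u<0.\end{cases}$$

Let $\mu(0)=0$, and let $\mu'(\theta)$ be $1-L\theta/\kappa$ truncated to $[-1,1]$. The problem has a scalar parameter and three equally likely states. Below, $\xi$ is an independent standard Gaussian.

| State | Action | Law of $u$ | Reward |
|---|---|---|---|
| 1 | $a=\theta+u$ | $\tilde f$ | $\sigma\xi$ |
| 2 | $a=\theta+u$ | $f$ | $\sigma\xi$ |
| 3 | $a=\mu(\theta)+u$ | $f$ | $3\kappa a$ |

Only state 3 affects the return, which is $V=\kappa\mu$. This function is concave and $L$-smooth, attains its maximum, and has slope $\kappa$ on $(-\infty,0]$. State 1 produces a negative bias exactly when $v_t>0$. State 2 keeps the momentum fluctuating.

### 3.2 Skewed Rewards

Let $\epsilon$ be small, and let $\xi=\epsilon-\mathrm{Bernoulli}(\epsilon)$, which has mean zero. In a two-armed bandit, let

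$$\text{arm 1 pay }\ \epsilon/4+\xi,\qquad \text{arm 0 pay }\ -\epsilon/4-\xi .\tag{3}$$

Arm 1 is better, and most samples of either arm say so. The momentum therefore usually points toward arm 1. At a large enough radius, this causes correct samples to be deleted, while the rare misleading samples are kept.

## 4 THEORETICAL RESULTS

We begin with the guarantee that survives clipping (Theorem 1), show that its new term is optimal (Theorem 2), and then turn to global convergence (Theorem 3). The proofs are in Appendix A.

**Theorem 1** (Finite-time stationarity with clipping)**.** *Under Assumptions 1 and 2, if $\eta_t=\eta\le(1-\beta)^2/(2L)$, then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla V(\theta_t)\|^2\le\frac{2(1-\beta)(\sup V-V(\theta_0))}{\eta T}+\frac{2L\eta G^2}{(1-\beta)^2B}+\Big(L\rho+\frac54\Gamma\Big)^2 .$$

Sampling noise appears twice. The second term decreases with $B$. The last depends on the size of a single sample gradient, because deletion takes place before averaging. Our main result shows that this dependence is unavoidable.

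**Theorem 2** (Matching lower bound)**.** *There is an absolute constant $c>0$ with the following property. For all $L,F,G,\rho>0$ and $\delta\in(0,1)$, the problem of Section 3.1 satisfies Assumptions 1 and 2 and has $\kappa\ge c\Gamma$. For every $\beta\in[0,1)$, every $B\ge1$, and every admissible schedule:*

*(a) From every $\theta_0$, almost surely $V(\theta_t)\to-\infty$ and $V'(\theta_t)=\kappa$ for all large $t$.*

*(b) From every sufficiently negative $\theta_0$, we have $\inf_{t\ge0}\mathbb E|V'(\theta_t)|^2\ge\kappa^2/2$.*

Hence, when $L\rho\le\Gamma$, the worst-case long-run average of $\mathbb E\|\nabla V(\theta_t)\|^2$ is

$$\Theta\big(G^2\min\{1,F\rho^2/\delta^2\}\big),$$

even if $\beta$, $B$, and the admissible schedule are tuned to the problem. Part (b) covers the best-iterate criterion of Anonymous (2026). Since $\kappa$ does not depend on $L$, no multiple of $L^2\rho^2$ bounds the floor of the clipped method. Their theorem is not contradicted, as clipping breaks its unbiasedness assumption.

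**Remark.** *The difficulty is uniformity in $\beta$. As $\beta\to1$, the fraction of time with $v_t>0$ adjusts until the average bias nearly cancels the true gradient. The direction of learning is the sign of the small remainder. Lemma 1 determines this sign for all $\beta$ and all noise scales at once.*

The same lemma applies to a learned standard deviation under additive Gaussian reward noise.

**Proposition 1** (Gaussian policies)**.** *Let $\pi_\theta=\mathcal N(0,e^{2\theta})$, and let the reward be $\kappa\log|a|+\sigma\xi$, with $\kappa,\sigma>0$ and independent $\xi\sim\mathcal N(0,1)$. The return increases with $\theta$. There is an absolute $c>0$ such that, if $\rho\le c\delta^2$ and $\kappa/\sigma$ is small enough in terms of $\rho$ and $\delta$, then $\theta_t\to-\infty$ almost surely. This holds for every $\beta$, $B$, $\theta_0$, and admissible schedule.*

We next consider bounded rewards and a tabular softmax policy.

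**Theorem 3** (Global convergence to the worse arm)**.** *Consider two-armed bandits with rewards in $[-1,1]$ and distinct means, with one logit per arm and an admissible schedule. Let $p_t$ be the probability of the better arm, and set $R=\sqrt2\rho$ and $R^*=\log\frac{1+\delta}{1-\delta}$.*

*(a) Let $R>R^*$, $\beta\in(0,1)$, and $B\ge1$. In the bandit (3) with $\epsilon=10^{-6}e^{-6R}(1-\beta)^2/B$, we have $p_t\to0$ almost surely from every $\theta_0$, provided $\eta_0\le e^{-R}(1-\beta)^2/4$.*

*(b) Let $R<R^*$. There are $0<p_-<p_+<1$ and $C<\infty$, depending only on $\rho,\delta,\beta$, such that in every bandit and for every $B$, the condition $p_0\ge p_+$ implies $\Pr(\inf_tp_t<p_-)\le C\sum_t\eta_t^2$.*

*(c) If $R\le\log(1+\delta)$, or if clipping is removed, then $p_t\to1$ almost surely in every bandit, for every $\beta$, $B$, and $\theta_0$.*

Admissible schedules can have arbitrarily small $\sum_t\eta_t^2$, so (b) shows that the threshold in (a) cannot be lowered. Part (c) is a simple two-armed analogue of the convergence theorem of Mei et al. (2024) for gradient bandits. It shows that the failure needs both the perturbation and the clipping.

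## 5 CONCLUSION

A normalized momentum perturbation can keep PPO's clipping active at every step size. The resulting worst-case error has order $G^2\min\{1,F\rho^2/\delta^2\}$, and no choice of momentum, batch size, or admissible schedule removes it. Above an explicit radius, the method can converge to the worst policy of a two-armed bandit.

**Limitations & Future Work.** We analyze update (1), and make no claim about the Adam-based, multi-epoch experiments of Anonymous (2026). Theorem 2 uses unbounded rewards. The proof of Proposition 1 needs a signal-to-noise ratio exponentially small in $1/\rho$. Theorem 3(a) uses a small reward gap and, at $\delta=0.2$, a radius above about $0.29$ in raw logits, which exceeds the network-weight radii in those experiments. The effect of data reuse remains open.

## APPENDIX A: PROOFS

We use three standard facts. See Hall & Heyde (1980) for the last two.

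- **Summation by parts.** If $\sum_{t<T}d_t\le C$ for all $T\ge0$, then $\sum_{t<T}\eta_td_t\le\eta_0C$ for every positive nonincreasing $(\eta_t)$.
- **Martingale strong law.** Almost surely, a square-integrable martingale converges if its predictable quadratic variation is bounded, and is of smaller order than that variation otherwise.
- **Rosenthal's inequality.** For i.i.d. centered $Y_i$, we have $\mathbb E|\sum_{i\le B}Y_i|^3\le C[(B\,\mathbb EY_1^2)^{3/2}+B\,\mathbb E|Y_1|^3]$, with $C$ absolute.

### A.1 Proof of Theorem 1

Integrating $\nabla\sqrt\pi=\frac12\sqrt\pi\,\psi$ from $\theta$ to $z$ and applying Cauchy–Schwarz gives $\mathbb E(\sqrt r-1)^2\le F\rho^2/4$. A deleted sample has $|\sqrt r-1|\ge2\delta/5$. By Markov's inequality, deletion has probability at most $\min\{1,\frac{25}{16}F\rho^2/\delta^2\}$. Cauchy–Schwarz then bounds the norm of the mean deleted gradient by $\frac54\Gamma$. Hence

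$$\|m_t-\nabla V(\theta_t)\|\le D:=L\rho+\tfrac54\Gamma,\qquad \mathbb E_t\|g_t\|^2\le\|m_t\|^2+G^2/B .$$

Let $\alpha=\eta\tau$. We use the standard auxiliary sequence $y_t=\theta_t+\alpha\beta v_t$, as do Anonymous (2026). It satisfies $y_{t+1}=y_t+\alpha g_t$. Smoothness and polarization give

$$\mathbb E_tV(y_{t+1})-V(y_t)\ge\frac\alpha2\big(\|\nabla V(\theta_t)\|^2+\|m_t\|^2-D^2\big)-L\alpha^2\Big(\beta\|v_t\|\|m_t\|+\frac12\mathbb E_t\|g_t\|^2\Big).$$

Put $S=\sum_{t<T}\mathbb E\|g_t\|^2$. Young's convolution inequality gives $\sum_{t<T}\mathbb E\|v_t\|^2\le\tau^2S$, and Jensen's inequality gives $\sum_{t<T}\mathbb E\|m_t\|^2\le S$. The expected sum of the last bracket is therefore at most

$$(\beta\tau+\tfrac12)S\le\tau S\le\tau\sum_{t<T}\mathbb E\|m_t\|^2+\tau TG^2/B .$$

Since $L\alpha\tau\le1/2$, the terms in $\|m_t\|^2$ can be dropped. Telescoping and dividing by $\alpha T/2$ proves the bound. □

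### A.2 Proof of Theorem 2

We verify the hypotheses of Lemma 1, using only that $|\mu'|\le1$ and $\lambda\le1$.

**Scores and ratios.** In state 1, the score equals $k/q$ with probability $q^2/(1+q^2)$ and $-qk$ otherwise. Its second moment is $k^2$. Its absolute value is $k$ in state 2 and at most $k$ in state 3. Since $k^2\le F$, Assumption 2 holds.

In states 2 and 3, $|\log r|\le k\rho\le\delta/2$. In state 1 with $v_t\le0$, we have $\log r\in[-\delta,\delta/4]$. By (2), none of these samples is deleted.

In state 1 with $v_t>0$, the log-ratio is $-q^2\delta$ for $u\le0$, is $\delta$ for $u\ge\rho$, and is linear in between. By (2), deletion occurs exactly when $\xi>0$ and $u>u_0$, for some $u_0\in(0,\rho)$. The mean deleted gradient is

$$d=\frac13\cdot\frac{\sigma}{\sqrt{2\pi}}\int_{u_0}^\infty-\tilde f'(u-\rho)\,du=\frac{\sigma\tilde f(u_0-\rho)}{3\sqrt{2\pi}}\ge\frac{\sigma qk\,e^{-1/4}}{\frac54\cdot3\sqrt{2\pi}}\ge2b .$$

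Thus $m_t=V'(z_t)-d\,\mathbf 1\{v_t>0\}$. Since $|V'|\le\lambda b$, condition (i) of Lemma 1 holds.

**Moments.** For $\|z-\theta\|\le\rho$ we have $r\le e$, so

$$\mathbb E_{\pi_\theta}|X|^j\le e^{j-1}\,\mathbb E_{\pi_z}|\hat A\psi|^j,$$

where $\psi$ is the score at $z$. In states 1 and 2, the second moment is therefore at most $e\sigma^2k^2<G^2$. Since $|\psi|\le k/q$, the third is at most $CG^3/q$, with $C$ absolute.

In state 3, $\hat A=3\kappa u$ and $|X|\le5\kappa k|u|$. Here $k|u|$ is a standard exponential variable and $\kappa\le G/120$, so the second and third moments are again at most $G^2$ and $CG^3/q$. This verifies Assumption 1. Sixth moments are also bounded uniformly in $\theta$ and $z$.

Deletion only decreases $|X|$. With $\nu=G/\sqrt B$, we obtain $\mathbb E_t\zeta_t^2\le\nu^2$, and Rosenthal's inequality gives

$$\mathbb E_t|\zeta_t|^3\le C'\Big(\nu^3+\frac{G^3}{qB^2}\Big)\le C'\nu^2\Big(\nu+\frac{\nu^2}b\Big).$$

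Let $B_2$ count the samples from state 2, and condition on everything except their reward noises. Then $\zeta_t$ is Gaussian with standard deviation at least $\sigma ke^{-1/2}\sqrt{B_2}/B$. A Gaussian of any mean has expected absolute value at least $\sqrt{2/\pi}$ times its standard deviation. Also, $\mathbb E\sqrt{B_2}\ge\mathbb EB_2/\sqrt B=\sqrt B/3$. Hence $\mathbb E_t|\zeta_t|\ge\nu/13$.

Condition (ii) thus holds with an absolute $\Lambda$. Fix $\lambda=\lambda(\Lambda)$ from Lemma 1. Then $\kappa\ge\lambda\Gamma/120$.

**Part (a).** By Lemma 1, almost surely there is $c_1>0$ such that the partial sums of $v_{t+1}+c_1$ are bounded above by some $C_1$. Summation by parts gives

$$\theta_T\le\theta_0+\eta_0C_1-c_1\sum_{t<T}\eta_t\longrightarrow-\infty .$$

Since $V(\theta)=\kappa\theta$ for $\theta\le0$, part (a) follows.

**Part (b).** Replace $\mu$ by the identity, use the same states and variables $u,\xi$, and call the resulting momentum $\tilde v_t$. This process depends on neither $\theta_0$ nor the schedule. The verification above applies to it, so

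$$S^*=\sup_{T\ge0}\sum_{t<T}\tilde v_{t+1}<\infty\quad\text{almost surely}.$$

Choose $K$ with $\Pr(S^*\le K)\ge1/2$, and let $\theta_0\le-\rho-\eta_0K$. The two processes agree as long as $\theta_t\le-\rho$. On $\{S^*\le K\}$, summation by parts and induction show that this holds for all $t$. On that event, $V'(\theta_t)=\kappa$ for all $t$. □

### A.3 Proof of Proposition 1

Take $c\le1/20$ and $\kappa\le\sigma$. Write $a=e^{\theta_t}u=e^{z_t}y$ and $\iota=\operatorname{sgn}v_t$. The score at $z_t$ is $y^2-1$, and

$$\log r=-\iota\rho+\tfrac12y^2(e^{2\iota\rho}-1),\qquad \hat A=\kappa(\log|u|-\mathbb E\log|u|)+\sigma\xi .$$

Nothing is deleted when $\iota=0$. For $\iota=\pm1$, deletion occurs exactly when $\iota\hat A>0$ and $|y|>t_\pm$, where

$$t_+^2=\frac{2(\rho+\log(1+\delta))}{e^{2\rho}-1},\qquad t_-^2=\frac{2(\rho-\log(1-\delta))}{1-e^{-2\rho}} .$$

On these regions $|y|>1$ and $|u|>1$. The score is therefore positive there. So is the first term of $\hat A$, because $\mathbb E\log|u|<0$.

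Under $\pi_{z_t}$, the variable $y$ is standard Gaussian, and $\mathbb E[(y^2-1)\mathbf 1\{|y|>x\}]=2xe^{-x^2/2}/\sqrt{2\pi}$. With $b_\pm=t_\pm e^{-t_\pm^2/2}/\pi$, we obtain

$$m_t\le\kappa-\sigma b_+\ \text{ if }v_t>0,\qquad m_t\le\kappa+\sigma b_-\ \text{ otherwise}.$$

Since $r\le e^{\rho(1+u^2)}$ and $\rho\le1/20$, the sixth moment of $X/\sigma$ is bounded by an absolute constant. Samples with $|u|\le1/2$ are never deleted, and on them $r|y^2-1|$ exceeds an absolute positive constant. Conditioning on all but their reward noises, as in Appendix A.2, gives $\mathbb E_t|\zeta_t|\ge c'\sigma/\sqrt B$. Together with Rosenthal's inequality, this proves condition (ii) for any $b>0$, with $\nu=C\sigma/\sqrt B$ and an absolute $\Lambda$. Let $\lambda=\lambda(\Lambda)$.

From $e^{2\rho}-1\ge2\rho\ge1-e^{-2\rho}$, we get

$$H:=t_-^2-t_+^2\ge-\log(1-\delta^2)/\rho\ge1/c .$$

As $t_+\ge1$, it follows that $b_-/b_+\le\sqrt{1+H}\,e^{-H/2}\le\lambda/4$ for small $c$. If $\kappa/\sigma\le\lambda b_+/4$, condition (i) holds with $b=\sigma b_+/2$. Lemma 1 and summation by parts finish the proof. □

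### A.4 Proof of Theorem 3

Let arm 1 be the better arm. Write $\ell_t$ for the logit difference and $\varsigma$ for the logistic function, so that $p_t=\varsigma(\ell_t)$. Put $h_t=p_t(1-p_t)$.

Every gradient is a multiple of $(1,-1)$, so we identify $g_t$ and $v_t$ with their first coordinates. The queried logit difference is $\tilde\ell_t=\ell_t+R\operatorname{sgn}v_t$, and $\ell_{t+1}=\ell_t+2\eta_tv_{t+1}$.

Set $Z=\hat A$ for arm 1 and $Z=-\hat A$ for arm 0. A retained sample has gradient $Z\varsigma'(\tilde\ell_t)/\pi_{\theta_t}(a)$, and a sample can be deleted only if $Zv_t>0$. Since $\log\varsigma'$ is 1-Lipschitz and $|Z|\le2$,

$$e^{-R}h_t\le\varsigma'(\tilde\ell_t)\le e^Rh_t,\qquad |g_t|\le2e^R,\qquad \mathbb E_t|g_t|\le4e^Rh_t .\tag{4}$$

We also use the identity

$$(1-\beta)v_{t+1}=g_t-\beta(v_{t+1}-v_t).\tag{5}$$

**Part (a).** In the bandit (3), $Z=\xi+\frac\epsilon2(1-\pi_{\theta_t}(a))$. Call a sample *typical* if $\xi=\epsilon$, and *exceptional* otherwise. Typical samples have $Z\in[\epsilon,3\epsilon/2]$, and exceptional samples have $Z\in[-1,0)$. Moreover,

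$$m_t=\varsigma'(\tilde\ell_t)\sum_a\mathbb E_t[Z\,\mathbf 1\{\text{retained}\}\mid a].$$

Without deletion, the sum equals $\epsilon/2$. With deletion, it is at most $3\epsilon$.

If $v_t>0$, the ratios of the two arms satisfy $r_1/r_0=e^R>\frac{1+\delta}{1-\delta}$. Hence all typical samples of at least one arm are deleted, and the sum is at most $\epsilon/2-(1-\epsilon)\epsilon\le-\epsilon/4$. Therefore

$$m_t\le-\tfrac14\epsilon e^{-R}h_t+4\epsilon e^Rh_t\,\mathbf 1\{v_t\le0\}.\tag{6}$$

We charge the times with $v_t\le0$ to exceptional samples. Define

$$n_t=\frac{e^Rh_t}B\sum_{i\text{ exceptional in batch }t}\frac1{\pi_{\theta_t}(a_i)},\qquad N_{t+1}=\beta N_t+n_t,\qquad N_0=0 .$$

Then $g_t\ge-n_t$, so $v_t\ge-N_t$. We claim that

$$v_{t+1}\le0\quad\Longrightarrow\quad N_{t+1}\ge\epsilon e^{-R}h_t .\tag{7}$$

If batch $t$ contains an exceptional sample, then $n_t\ge h_t/B\ge\epsilon h_t$, and (7) holds. Otherwise $g_t\ge0$, so $v_{t+1}\le0$ and $\beta>0$ force $v_t\le0$. No sample is then deleted, and $g_t\ge\epsilon e^{-R}h_t$. Now $0\ge v_{t+1}\ge g_t-N_{t+1}$ gives (7).

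In this bandit $|g_t|\le e^R$, so the step-size condition yields $|\ell_{t+1}-\ell_t|\le(1-\beta)/2$. Thus $h_t\le h_je^{(1-\beta)(t-j)/2}$ for $j\le t$. Using (7) and $\beta\le e^{-(1-\beta)}$,

$$h_{t+1}\mathbf 1\{v_{t+1}\le0\}\le2\sqrt{\frac{e^Rh_tN_{t+1}}\epsilon}\le2\sum_{j\le t}e^{-(1-\beta)(t-j)/4}\sqrt{\frac{e^Rh_jn_j}\epsilon}.$$

The geometric series sums to at most $5\tau$, so

$$\sum_{t<T}h_t\mathbf 1\{v_t\le0\}\le1+\sum_{t<T}Q_t,\qquad Q_t:=10\tau\sqrt{e^Rh_tn_t/\epsilon}.\tag{8}$$

We have $\mathbb E_tn_t=2\epsilon e^Rh_t$ and $\Pr(n_t>0\mid\mathcal F_t)\le B\epsilon$. By Cauchy–Schwarz and the choice of $\epsilon$,

$$\mathbb E_tQ_t\le10\tau e^R\sqrt{2B\epsilon}\,h_t\le e^{-2R}h_t/32 .$$

Combining this with (6) and (8) gives

$$\sum_{t<T}g_t\le4\epsilon e^R-\tfrac18\epsilon e^{-R}\sum_{t<T}h_t+\sum_{t<T}\big[\zeta_t+4\epsilon e^R(Q_t-\mathbb E_tQ_t)\big].$$

The last sum is a martingale. By (4) and the formula for $\mathbb E_tn_t$, its increments have conditional variance $O(h_t)$. Lemma 2 gives $\ell_t\to-\infty$.

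**Part (b).** For $v_t>0$, the ratio $r_0=1/(1-p_t+p_te^R)$ ranges over $(e^{-R},1)$ as $p_t$ varies. Since $R<R^*$, this range meets the nonempty interval $(1-\delta,(1+\delta)e^{-R})$. Hence there is a logit interval $I=[\ell_-,\ell_+]$ of positive length on which nothing is deleted when $v_t>0$. When $v_t\le0$, only negative contributions are deleted. Thus $m_t\ge0$ whenever $\ell_t\in I$. Set $p_\pm=\varsigma(\ell_\pm)$.

Suppose the logit first falls below $\ell_-$ at time $t'$, and let $t<t'$ be the last earlier time with $\ell_t\ge\ell_+$. Then $m_j\ge0$ for $t<j<t'$. By (4), (5), and summation by parts,

$$-|I|\ge\ell_{t'}-\ell_t\ge2\tau\sum_{j=t}^{t'-1}\eta_j\zeta_j-C_2\eta_0,$$

where $C_2$ depends only on $R$ and $\beta$.

If $C_2\eta_0\le|I|/2$, this forces $\sup_T|\sum_{j<T}\eta_j\zeta_j|\ge|I|/(8\tau)$. By Doob's maximal inequality and (4), that event has probability at most $C\sum_j\eta_j^2$. If $C_2\eta_0>|I|/2$, the claim is trivial for large enough $C$.

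**Part (c).** Nothing is deleted in either case. So $m_t\ge\Delta e^{-R}h_t$, where $\Delta>0$ is the gap between the means. Lemma 2, with signs reversed, gives $\ell_t\to+\infty$. □

### A.5 Helpful Lemmas

**Lemma 1** (One-sided friction gives negative drift)**.** *For every $\Lambda\ge1$ there is $\lambda\in(0,1)$ with the following property. Let $\beta\in[0,1)$ and $b,\nu>0$. Let $v_0=0$ and $v_{t+1}=\beta v_t+m_t+\zeta_t$ be adapted to $(\mathcal F_t)$. Assume that $m_t$ is $\mathcal F_t$-measurable and uniformly bounded, $\mathbb E_t\zeta_t=0$, and $\sup_t\mathbb E\zeta_t^6<\infty$. Suppose that*

*(i) $m_t\le\lambda b$ always, and $m_t\le-b$ when $v_t>0$;*

*(ii) $\mathbb E_t|\zeta_t|\ge\nu/\Lambda$, $\ \mathbb E_t\zeta_t^2\le\nu^2$, and $\ \mathbb E_t|\zeta_t|^3\le\Lambda\nu^2(\nu+\nu^2/b)$.*

*Then $\limsup_{T\to\infty}\frac1T\sum_{t<T}v_t<0$ almost surely.*

*Proof.* A nonnegative average would require positive values of $v_t$ to be rare but large. We rule this out by comparing their first and second moments. Assume $\lambda\le1/(40\Lambda)$, and write $g_t=m_t+\zeta_t$.

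**Step 0: time averages.** The sequence $v_t$ is bounded in $L^6$. If $Y_t$ is $\mathcal F_{t+n}$-measurable and bounded in $L^2$, then almost surely

$$\frac1T\sum_{t<T}(Y_t-\mathbb E_tY_t)\to0,\qquad Y_T/T\to0 .\tag{9}$$

The first limit is the martingale strong law on each residue class modulo $n$. The second follows from Borel–Cantelli. By (9) and (ii), the averages of $|g_t|^3$ are bounded. By Young's convolution inequality, so are those of $|v_t|^3$.

Fix a sample path on which these facts hold for the finitely many sequences used below, and suppose the conclusion fails on it. Choose a subsequence of horizons along which all their averages converge and the limiting average of $v_t$ is nonnegative. Denote these limits by $\langle\cdot\rangle$. By (9), they are unchanged by fixed time shifts and by taking conditional expectations.

**Step 1: positive values are rare.** Let $P=\langle\mathbf 1\{v>0\}\rangle$ and $M=\langle v_+\rangle$. Since $\langle v\rangle\ge0$, we have $\langle|v|\rangle\le2M$ and $\langle m\rangle=(1-\beta)\langle v\rangle\ge0$. Condition (i) then gives

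$$P\le\lambda,\qquad \langle|m|\rangle\le2\langle m_+\rangle\le2\lambda b .\tag{10}$$

Also, $g_t=v_{t+1}-\beta v_t$ implies $\langle|g|\rangle\le4M$. Since $|m_t|\le\mathbb E_t|g_t|$,

$$Pb\le\langle|m|\rangle\le4M,\qquad \nu/\Lambda\le\langle|\zeta|\rangle\le8M .\tag{11}$$

**Step 2: a lower bound on the first moment.** Put

$$N=\max\{1,\min\{\tau,\nu^2/b^2\}\},\qquad J=\nu\sqrt N .$$

We claim that $M\ge J/(120\Lambda)$. For $N=1$ this follows from (11). Otherwise let $n=\lfloor N\rfloor\ge N/2$. Then $nb\le\nu\sqrt n$ and $\beta^{n-1}\ge(1-1/\tau)^{\tau-1}\ge1/e$.

If $Y$ is centered with $\mathbb E|Y|\ge a$, and $\varepsilon$ is a uniform random sign, then for every real $y$,

$$\mathbb E|y+Y|\ge\max\{|y|,a-|y|\}\ge\max\{|y|,a/2\}=\mathbb E|y+a\varepsilon/2| .$$

Apply this conditionally to replace the martingale differences by independent signs, starting from the last. Khintchine's inequality $\mathbb E|\sum_jc_j\varepsilon_j|\ge\|c\|_2/\sqrt3$ then gives

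$$\mathbb E_t\Big|\sum_{j<n}\beta^{n-1-j}\zeta_{t+j}\Big|\ge\frac\nu{2\Lambda}\,\mathbb E\Big|\sum_{j<n}\beta^j\varepsilon_j\Big|\ge\frac{\nu\sqrt n}{10\Lambda}.$$

Since $v_{t+n}-\beta^nv_t=\sum_{j<n}\beta^{n-1-j}(m_{t+j}+\zeta_{t+j})$, inequality (10) yields

$$4M\ge\frac{\nu\sqrt n}{10\Lambda}-2\lambda nb\ge\frac{\nu\sqrt n}{20\Lambda}.$$

This proves the claim.

Now let $x_t=(v_t-\lambda b)_+$ and $\bar x=\langle x\rangle$. By (11),

$$\bar x\ge M-\lambda bP\ge M/2\ge J/(240\Lambda)>0 .\tag{12}$$

**Step 3: an upper bound on the second moment.** Set $y_t=(\beta x_t-b)_+$. For either sign of $v_t$, condition (i) gives $x_{t+1}\le(y_t+\zeta_t)_+$. We show that

$$\langle x^2\rangle\le C_\Lambda\bar x^2,\tag{13}$$

where $C_\Lambda$ depends only on $\Lambda$.

Suppose first that $\tau\le\nu^2/b^2$, so that $N=\tau$. Averaging the inequality $\mathbb E_tx_{t+1}^2\le\beta x_t^2+\nu^2$ gives $\langle x^2\rangle\le\tau\nu^2=J^2$. Then (13) follows from (12).

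Otherwise, $J=\max\{\nu,\nu^2/b\}$. For $y\ge0$, Taylor's theorem gives

$$(y+\zeta)_+^3\le y^3+3y^2\zeta+3y\zeta^2+|\zeta|^3 .$$

Hence $\mathbb E_tx_{t+1}^3\le y_t^3+3\nu^2x_t+2\Lambda\nu^2J$. Also, $x_t^3-y_t^3\ge x_t^2(x_t-y_t)\ge x_t^2\min\{x_t,b\}$. Averaging and using (12),

$$\langle x^2\min\{x,b\}\rangle\le483\Lambda^2\nu^2\bar x .$$

Splitting according to whether $x_t\le\bar x$, we obtain

$$\langle x^2\rangle\le\bar x^2+\frac{483\Lambda^2\nu^2\bar x}{\min\{\bar x,b\}}\le\bar x^2+483\Lambda^2\max\{J^2,J\bar x\}.$$

Again (13) follows from (12).

**Step 4: contradiction.** Since $x_t=0$ whenever $v_t\le0$, Cauchy–Schwarz, (10), and (13) give

$$0<\bar x^2\le P\langle x^2\rangle\le\lambda C_\Lambda\bar x^2 .$$

This is impossible once $\lambda<1/C_\Lambda$. □

**Lemma 2** (Divergence of the logit)**.** *In the setting of Appendix A.4, suppose that for all $T$,*

$$\sum_{t<T}g_t\le C-c\sum_{t<T}h_t+M_T,$$

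*where $c,C>0$ and $M_T$ is a martingale with $M_0=0$ and $\mathbb E_t(M_{t+1}-M_t)^2\le Ch_t$. Then $\ell_t\to-\infty$ almost surely.*

*Proof.* By the martingale strong law, $M_T-\frac c2\sum_{t<T}h_t$ is almost surely bounded above. By (5) and the boundedness of $v_t$, so are the partial sums of $v_{t+1}+\frac c2h_t$. Summation by parts gives

$$\ell_T\le C'-c\sum_{t<T}\eta_th_t$$

for a finite random $C'$. It remains to show that $\sum_t\eta_th_t=\infty$ almost surely.

On the event that this sum is finite, (4) gives $\sum_t\eta_t\mathbb E_t|g_t|<\infty$. The martingale strong law then gives $\sum_t\eta_t|g_t|<\infty$ almost surely on that event. Since the schedule is nonincreasing,

$$\sum_t\eta_t|v_{t+1}|\le\tau\sum_t\eta_t|g_t|<\infty .$$

Thus $\ell_t$ has a finite limit and $h_t$ has a positive limit. Together with $\sum_t\eta_t=\infty$, this contradicts the finiteness of $\sum_t\eta_th_t$. □
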